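\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{setspace}
\usepackage[plain]{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{How Many Archetypes?\\ Optimal Inference in the Archetype Discovery Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
In the \emph{archetype discovery problem}, policy effects that vary over $n$ covariate cells are summarized by $K$ values. The loss $\tau$ of the best summary measures how far the population is from having $K$ archetypes. We determine how accurately this loss can be learned from independent Gaussian estimates with a known standard error. For fixed $K\ge2$ and equally weighted cells, we find the minimax length of a uniformly valid confidence interval, up to constants, for all $n>K$ and all $\tau$. One interval, which needs no bandwidth, attains it throughout. In units of the sampling variance, the length is of order $n^{-1/(2K)}$ near $\tau=0$, grows like $\tau^{1/K}$ up to an explicit logarithm, is of order $1/\log(en/\tau)$ for $1/\log n\le\tau\le n$, and is parametric only beyond that. In the worst case, then, a small loss can be certified only if the true loss is roughly its $K$-th power. The result gives a rate-optimal rule for choosing $K$ from a fixed range. For $\tau\le\sqrt n$ we also find the minimax rate for estimating the archetype values, in which the exponent $1/K$ becomes $2/(2K-1)$. With bounded outcomes of unknown distribution and equal cell sizes, the hypothesis of $K$ archetypes is testable if and only if each cell has at least $2K$ observations.
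\end{abstract}

\section{Introduction}

A researcher has estimated the effect $\phi(x)$ of a policy in each of $n$ covariate cells, and tells a policymaker that the population is well described by $K$ types. The policymaker may reasonably ask how much heterogeneity this description leaves out, and whether a larger $K$ was called for. Both questions concern the true effects. The researcher only sees estimates, and these are dispersed even when the true effects are not.

\citet{breza} call such types \emph{archetypes}. \citet{montiel} show that, under weighted squared error, the best summary with $K$ values is a weighted $K$-means clustering of the effects, a relative of the Sorted Group Average Treatment Effects of \citet{cddf}. We refer to the loss of that summary,
\begin{equation}\label{eq:oracle}
Q_K(\phi)\equiv\min_{\bar\phi:\ |\bar\phi(\mathcal X)|\le K}\ \sum_{x\in\mathcal X}p(x)\big(\phi(x)-\bar\phi(x)\big)^2,
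\end{equation}
as the \emph{oracle loss}. It is zero when there are at most $K$ archetypes, and $Q_K/Q_1$ is the share of heterogeneity that $K$ archetypes must leave unexplained. \citet{montiel} treat $K$ as given. They name its data-driven choice, and inference about the archetypes, as open problems.

In this paper we determine what the data can reveal about the oracle loss. We work in the version of their model with independent Gaussian errors of known variance. We assume no smoothness, separation, margin condition, or uniqueness of the optimal clustering, and the estimates need not be consistent. The number $K\ge2$ is fixed, and our constants depend on it.

Our main result, Theorems \ref{thm:upper} and \ref{thm:lower}, is the following. Let the cells have equal weights, and measure losses in units of the sampling variance of one estimate. Among confidence intervals for $Q_K(\phi)$ that are valid for every $\phi$, the shortest length that can be guaranteed when $Q_K(\phi)\le\tau$ has order
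\begin{equation}\label{eq:regimes}
\begin{cases}
n^{-1/(2K)} & \text{if } 0\le\tau\le n^{-1/2},\\[2pt]
\tau^{1/K}\big/\log^{1-1/K}(e\tau\sqrt n) & \text{if } n^{-1/2}\le\tau\le 1/\log n,\\[2pt]
1/\log(en/\tau) & \text{if } 1/\log n\le\tau\le n,\\[2pt]
\sqrt{\tau/n} & \text{if } \tau\ge n.
\end{cases}
\end{equation}
The bounds hold in finite samples and match including the logarithms. A single interval attains them without knowledge of $\tau$.

The second line is the one that matters most for choosing $K$. Up to logarithms, a researcher can count on certifying that the loss is below a small target $\rho$ only if the true loss is below $\rho^K$ and there are $\rho^{-2K}$ cells. Corollary \ref{cor:select} gives a rule for choosing $K$ that reaches this limit. Corollary \ref{cor:share} shows that the unexplained share becomes estimable when the variance of the effects passes the order $1/\log n$. Heterogeneity itself is detectable from $n^{-1/2}$ onward. There is thus a wide range in which the data show that effects differ, yet may be unable to tell whether they fall into $K$ groups.

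Our next result, Theorem \ref{thm:values}, concerns the $K$ archetype \emph{values}. For $\tau\le\sqrt n$, the minimax excess loss of estimated values is given by \eqref{eq:regimes} with $1/K$ replaced by $2/(2K-1)$. When the oracle loss is small, finding good archetype values is therefore easier than showing that they are good.

Finally, Theorem \ref{thm:free} drops normality. Suppose each cell has a fixed number of bounded outcomes whose distribution is unknown. With at least $2K$ observations per cell, the same $K$-th power law holds. With fewer, the hypothesis of $K$ archetypes cannot be tested consistently, however many cells there are.

The closest work on policy effects is \citet{ohnishi}, who propose the path $K\mapsto Q_K$ and the explained share as estimands. Building on \citet{kim}, they obtain root-$n$ inference under margin conditions and rate conditions on a first-stage estimator. They also warn of a noise floor of the order of the first-stage mean squared error. In our model the floor for the explained share is lower than this by a factor $\log n$, and it cannot be lowered further.

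The closest mathematical work is on finite Gaussian mixtures, and our exponents at $\tau=0$ are the ones known there. \citet{heinrich} and \citet{wuyang} show that $K$ atoms can be located at the rate $n^{-1/(4K-2)}$. The exponent for telling $K$ atoms from $K+1$ appears in \citet{liuzhang}; see \citet{gassiat} for the order of separated mixtures. These results concern mixtures that are exactly finite. What is new here is the full dependence on $\tau>0$, the relevant case when archetypes are an approximation. General deconvolution rates \citep{dedecker} do not deliver it: for $\tau$ of order one they give $(\log n)^{-1/2}$, whereas the answer is $(\log n)^{-1}$. \citet{chichignoud} study $K$-means with measurement error under smoothness and regularity conditions that we do not impose. Our problem is also one of \emph{tolerant testing}. \citet{carpentier}, \citet{canonne}, and \citet{kania} treat distances to sparse vectors or to a fixed null, whereas our null has $K$ free locations.

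Several of our tools are borrowed. Optimizing a functional over a confidence set of distributions follows \citet{donoho} and \citet{ignatiadis}. Deconvolution kernels appear in \citet{stefanski}, and the use of a squared polynomial to detect $K$ atoms in \citet{lindsay}. Our lower bounds use priors with matching moments, as in \citet{lepski} and \citet{cailow}.

Section \ref{sec:framework} sets up the problem and Section \ref{sec:main} states the main results. Section \ref{sec:example} gives an example. Section \ref{sec:ext} treats unknown outcome distributions, and Section \ref{sec:concl} concludes. The theorems are proved in Appendix \ref{app:main}, and the supporting lemmas in Appendix \ref{app:aux}.

\section{Basic Framework}\label{sec:framework}

\subsection{The oracle loss}

Let $\mathcal X$ be a finite set of cells with known weights $p(x)>0$ that sum to one. Put $n\equiv1/\max_xp(x)$, so that $n=|\mathcal X|$ under equal weights. The effects $\phi:\mathcal X\to\R$ are unrestricted, and $G_\phi\equiv\sum_xp(x)\delta_{\phi(x)}$ is their distribution.

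For archetype values $a\in\R^K$, with repetitions allowed, and a distribution $G$ with finite second moment, define
\[
\ell_a(t)\equiv\min_{k\le K}(t-a_k)^2,\qquad L_G(a)\equiv\int\ell_a\,dG,\qquad Q_K(G)\equiv\min_{a\in\R^K}L_G(a).
\]
The minimum is attained \citep[Section 4]{graf}, and we call a minimizer \emph{optimal for $G$}. Given the values of a summary, it is best to assign each cell to the value nearest its effect. Hence \eqref{eq:oracle} equals $Q_K(G_\phi)$. We abbreviate $L_{G_\phi}$ to $L_\phi$.

\subsection{The statistical model}

The researcher observes
\begin{equation}\label{eq:model}
\hat\phi(x)=\phi(x)+s\,u_x,\qquad u_x\ \text{i.i.d. }N(0,1),
\end{equation}
where $s=\sigma/\sqrt I$ is known and $I$ stands for the sample size in a cell. If the standard errors are known but unequal, adding independent noise raises each to the largest, and our upper bounds apply with that value of $s$.

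We measure effects in standard errors, so that $s=1$. A rate $r(\tau)$ below becomes $s^2r(\tau/s^2)$ in the original units. For $\tau\ge0$ and $\beta\in(0,1)$, let
\begin{equation}\label{eq:rate}
M_\tau\equiv\log\big(e+\min\{\tau\sqrt n,\ n/\tau\}\big),\qquad
r_\beta(\tau)\equiv\frac{\min\{1,\ M_\tau(\tau+n^{-1/2})\}^{\beta}}{M_\tau}+\sqrt{\frac\tau n},
\end{equation}
with $M_0=1$. The four lines of \eqref{eq:regimes} give the order of $r_{1/K}(\tau)$.

We call two sets of parameters $H_0$ and $H_1$ \emph{indistinguishable} if every test $T$, possibly randomized, satisfies
\[
\sup_{H_0}\E[T]+\sup_{H_1}\E[1-T]\ge1/2 .
\]

\section{Inference about archetypes when $\phi$ is unknown}\label{sec:main}

\subsection{A confidence interval for the oracle loss}

The plug-in value $Q_K(\hat\phi)$ mistakes noise for heterogeneity: it stays of order one as $n$ grows, even when $\phi$ is constant. We instead collect all distributions of effects that could have produced the estimates.

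Fix a largest number of archetypes $\bar K\ge2$ and a level $\alpha\in(0,1)$, and let $z\equiv300\bar K^2/\alpha$. Write $\widehat G\equiv\sum_xp(x)\delta_{\hat\phi(x)}$, let $\Phi$ be the standard normal distribution, and identify distributions with their distribution functions. Let $\G$ be the set of distributions $G$ with finite second moment such that
\begin{align}
\sup_t\big|\widehat G(t)-(G*\Phi)(t)\big|&\le z/\sqrt n,\label{eq:G1}\\
\big|L_{\widehat G}(a)-L_{G*\Phi}(a)\big|&\le z\sqrt{(1+L_G(a))/n}\qquad\text{for all }a\in\R^{\bar K}.\label{eq:G2}
\end{align}
Our interval has endpoints\footnote{Any convention may be used when $\G$ is empty. The constraints define a Borel set of pairs $(\hat\phi,G)$ in a Polish space. Hence the endpoints are universally measurable, and the selections made below can be taken to be so.}
\[
\underline Q_K\equiv\inf_{G\in\G}Q_K(G),\qquad \overline Q_K\equiv\sup_{G\in\G}Q_K(G).
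\]

\begin{theorem}[Confidence interval]\label{thm:upper}
Under \eqref{eq:model}, for all weights $p$ and all $\phi$, the event $\{G_\phi\in\G\}$ has probability at least $1-\alpha$. On this event, $Q_K(\phi)\in[\underline Q_K,\overline Q_K]$ for all $K\le\bar K$, and for every $\tau\ge Q_K(\phi)$,
\[
\overline Q_K-\underline Q_K\le
\begin{cases}
C\sqrt{(1+\tau)/n}&\text{if }K=1,\\
C\,r_{1/K}(\tau)&\text{if }2\le K\le\bar K.
\end{cases}
\]
The constant $C$ depends only on $\bar K$ and $\alpha$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The proof rests on two observations. The first is that adding independent noise of variance $h^2$ to the effects changes the oracle loss by an amount between $0$ and $h^2$. The kinks of $\ell_a$ suggest a change of order $h$. But each realization of the noise merely shifts all the archetype values, and no shift can improve on the optimum.\footnote{This is related to the fact that an optimal clustering has little mass near its boundaries; see \citet[Proposition 4]{levrard}.} Gaussian noise can be undone down to $h^2$ of order $1/\log n$, which explains the third line of \eqref{eq:regimes}.

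The second observation handles small losses. A smooth nonnegative function that vanishes at $K$ nearby values behaves like $\prod_k(t-a_k)^2$. Its mean is small when the loss is small, but it controls only the $K$-th power of the loss in return. The next theorem shows that this cost cannot be avoided.

\subsection{Optimality of the confidence interval}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:model} with equal weights and $n>K\ge2$. There is a constant $c>0$, depending only on $K$, such that for every $\tau\ge0$ the sets
\[
\{\phi:Q_K(\phi)\le\tau\}\qquad\text{and}\qquad\{\phi:Q_K(\phi)\ge\tau+c\,r_{1/K}(\tau)\}
\]
are indistinguishable. Consequently, any interval that covers $Q_K(\phi)$ with probability at least $1-\alpha$ for all $\phi$ satisfies
\[
\sup_{\phi:\,Q_K(\phi)\le\tau}\Pb_\phi\big(\text{length}\ge c\,r_{1/K}(\tau)\big)\ge\tfrac12-2\alpha .
\]
\end{theorem}

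\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The theorem concerns the worst case among effects with loss at most $\tau$. For small $\tau$, the hardest cases have archetypes that lie within one standard error of each other.

\subsection{Choosing the number of archetypes}

Suppose the policymaker regards $K$ archetypes as adequate if $Q_K(\phi)\le\rho$. A \emph{selection rule} returns $\widehat K\in\{1,\dots,\bar K,\infty\}$, where $\infty$ means that no number is certified. The rule is \emph{valid} if, for every $\phi$, the probability that $\widehat K<\infty$ and $Q_{\widehat K}(\phi)>\rho$ is at most $\alpha$.

\begin{corollary}[Choice of $K$]\label{cor:select}
Assume \eqref{eq:model}. Let $2\le K\le\bar K$ and $\tau\ge0$.
\begin{enumerate}
\item[(i)] The rule $\widehat K=\min\{k\le\bar K:\overline Q_k\le\rho\}$ is valid. If $\rho\ge\tau+C\,r_{1/K}(\tau)$, then $\Pb_\phi(\widehat K\le K)\ge1-\alpha$ whenever $Q_K(\phi)\le\tau$.
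\item[(ii)] If the weights are equal, $n>K$, and $\rho<\tau+c\,r_{1/K}(\tau)$, then every valid rule has $\sup_{\phi:\,Q_K(\phi)\le\tau}\Pb_\phi(\widehat K>K)\ge1/2-\alpha$.
\end{enumerate}
\end{corollary}

The target may instead be a share of the total heterogeneity, as in \citet{ohnishi}.

\begin{corollary}[Unexplained share]\label{cor:share}
Assume \eqref{eq:model} with equal weights, fix $K\ge2$, and let $n\to\infty$. The share $Q_K(\phi)/Q_1(\phi)$ can be estimated consistently, uniformly over $\{\phi:Q_1(\phi)\ge q_n\}$, if $q_n\log n\to\infty$. There is a constant $c>0$ such that this is impossible if $0<q_n\le c/\log n$.
\end{corollary}

\begin{proof}[Proof of both corollaries]
See Appendix \ref{app:cor}.
\end{proof}

In the original units the threshold is $\sigma^2/(I\log n)$. Doubling the sample in each cell lowers it as much as squaring the number of cells.

\subsection{Estimating the archetype values}

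We judge estimated values $\hat a\in\R^K$ by their excess loss $L_\phi(\hat a)-Q_K(\phi)$. This criterion asks whether the values represent the true effects well. It does not charge for errors in assigning cells to values, so it differs from the regret of a complete report studied by \citet{montiel}.

Our estimator clusters the simplest distribution that fits the data. Choose $\widetilde G\in\G$ with $Q_K(\widetilde G)\le\underline Q_K+1/n$, and let $\hat a$ be optimal for $\widetilde G$.

\begin{theorem}[Archetype values]\label{thm:values}
Assume \eqref{eq:model}. Let $2\le K\le\bar K$ and $\beta=2/(2K-1)$.
\begin{enumerate}
\item[(i)] On the event $\{G_\phi\in\G\}$, we have $L_\phi(\hat a)-Q_K(\phi)\le C\,r_\beta(\tau)$ for every $\tau\ge Q_K(\phi)$. The constant $C$ depends only on $\bar K$ and $\alpha$.
\item[(ii)] There are constants $c>0$ and $n_0$, depending only on $K$, with the following property. If the weights are equal, $n\ge n_0$, and $0\le\tau\le\sqrt n$, then every estimator $\tilde a$ satisfies
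\[
\sup_{\phi:\,Q_K(\phi)\le\tau}\Pb_\phi\big(L_\phi(\tilde a)-Q_K(\phi)\ge c\,r_\beta(\tau)\big)\ge1/4 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:values}.
\end{proof}

At $\tau=0$ the rate is $n^{-1/(2K-1)}$, the square of the rate of \citet{heinrich}. The theorem shows that this rate survives heterogeneity within archetypes up to the order $n^{-1/2}$, and it gives the deterioration beyond that point.

\begin{rem}[\emph{Archetype sets}]
The vectors that are optimal for some $G\in\G$ form a $1-\alpha$ confidence set for the oracle values, even when these are not unique. By \eqref{eq:additive}, on the coverage event every member has excess loss at most $C(1/M_\tau+\sqrt{\tau/n})$, where $\tau=Q_K(\phi)$. The oracle archetype sets are cut at the midpoints between values. Combining this confidence set with the usual interval for $\phi(x)$ therefore gives a Bonferroni confidence set for the archetype of cell $x$. We do not claim that these sets are optimal. \qed
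\end{rem}

\begin{rem}[\emph{Bounded effects}]
\citet{montiel} assume $|\phi|\le B$. Our upper bounds apply unchanged. For large $n$ and $\tau\le c/\log n$, the priors in our lower bounds satisfy $|\phi|\le s\sqrt{\log n}$. Thus Theorem \ref{thm:lower} in that range, Corollary \ref{cor:share}, and Theorem \ref{thm:values}(ii) remain true when $B\ge s\sqrt{\log n}$. \qed
\end{rem}

\section{Illustrative Example}\label{sec:example}

Let $K=2$, and consider two distributions of effects:
\begin{align*}
\pi_1&=\tfrac{72}{97}\,\delta_0+\tfrac{25}{194}\,(\delta_{-2\epsilon}+\delta_{2\epsilon}),\\
\pi_0&=\tfrac{3200}{6402}\,(\delta_{-\epsilon}+\delta_{\epsilon})+\tfrac{1}{6402}\,(\delta_{-10\epsilon}+\delta_{10\epsilon}).
\end{align*}
Under $\pi_1$ there are three types, and the best two archetypes leave $72/169$ of the variance unexplained, about $43\%$. Under $\pi_0$ there are two types and a few unusual cells, and the values $\pm\epsilon$ leave less than $2.5\%$ unexplained.

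Both distributions are symmetric, with second moment $100\epsilon^2/97$ and fourth moment $400\epsilon^4/97$. They therefore agree in their first five moments. As $\epsilon\to0$, the $\chi^2$ divergence between $\pi_1*\Phi$ and $\pi_0*\Phi$ is $O(\epsilon^{12})$, so telling them apart takes at least of order $\epsilon^{-12}$ cells. Detecting that the effects vary at all takes only of order $\epsilon^{-4}$.

A distribution with exactly two types can match only three moments of $\pi_1$. The unusual cells buy two more at little cost in oracle loss. Our lower bounds use a whole grid of rare effects to match a growing number of moments.

\section{Extension to unknown outcome distributions}\label{sec:ext}

So far the distribution of the noise has been known. Suppose instead that each cell contributes $I$ observations $Y_{x,1},\dots,Y_{x,I}\in[-1,1]$, such as rescaled inverse-probability-weighted outcomes from an experiment. All observations are independent. Those in cell $x$ share a distribution with mean $\phi(x)$, which is otherwise unrestricted. In this section $I$ is fixed, and effects are measured in the units of $Y$.

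\begin{theorem}[Unknown distributions]\label{thm:free}
Let $K\ge2$ in the model just described.
\begin{enumerate}
\item[(i)] If $I\ge2K$, there is a statistic $U$ such that, with probability at least $1-\alpha$,
\[
Q_K(\phi)\le U\le C\big(Q_K(\phi)+n^{-1/2}\big)^{1/K}.
\]
\item[(ii)] If the weights are equal, $n\ge n_0$, and $0\le\tau\le1$, then $\{Q_K(\phi)\le\tau\}$ and $\{Q_K(\phi)\ge c(\tau+n^{-1/2})^{1/K}\}$ are indistinguishable.
\item[(iii)] If $I<2K$, the weights are equal, and $n\ge n_0$, then $\{Q_K(\phi)=0\}$ and $\{Q_K(\phi)\ge c\}$ are indistinguishable.
\end{enumerate}
Here $C$ depends only on $(K,\alpha)$, while $c>0$ and $n_0$ depend only on $(K,I)$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:free}.
\end{proof}

The threshold arises because $I$ binary observations identify only $I$ moments of the effects, as in the classical theory of binomial mixtures \citep{teicher}. Testing for five archetypes, for example, requires ten observations per cell.

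\section{Conclusion}\label{sec:concl}

For a fixed number of archetypes and independent Gaussian errors, we found the optimal rates for learning the oracle loss, for choosing $K$, and (when $\tau\le\sqrt n$) for estimating the archetype values. Guarantees for exactly $K$ archetypes deteriorate quickly once the archetypes are only approximate: a small true loss $\tau$ cannot always be told from a loss of roughly $\tau^{1/K}$.

Our critical value is conservative, and we have not studied how to compute the endpoints efficiently. Both matter for applications. The dependence of the constants on $K$ and the case of correlated errors also remain open.

\newpage
\appendix

\section{Proofs of Main Results}\label{app:main}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(\bar K,\alpha)$ in the upper bounds and only on $K$ in the lower bounds, unless we say otherwise. We write $x\asymp y$ if $cy\le x\le Cy$. Since $\min\{\tau\sqrt n,n/\tau\}\le n^{3/4}$, we always have $1\le M_\tau\le\log(e+n)$.

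\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\emph{Preliminaries:} The \emph{spectrum} of a function of polynomial growth is the support of its distributional Fourier transform. Take a nonzero, even, nonnegative smooth function supported in $[-1/(8\bar K),1/(8\bar K)]$. Let $\eta$ be the square of its inverse Fourier transform, normalized to integrate to one. Then $\eta$ is an even Schwartz density, its Fourier transform is nonnegative, and its spectrum lies in $[-1/(4\bar K),1/(4\bar K)]$.

Let $W$ have density $\eta$ and variance $v$. For $K\le\bar K$, $a\in\R^K$, and a number $M\ge1$, define
\[
\bar\ell_a(t)\equiv\E\,\ell_a\big(t+W/\sqrt M\big),\qquad
g_a(t)\equiv\bar\ell_a(t)\prod_{k=1}^K\left(1-\frac{\eta(\sqrt M(t-a_k))}{\eta(0)}\right).
\]
Spectra add under multiplication, so both functions have spectrum in $[-\sqrt M/2,\sqrt M/2]$. Condition \eqref{eq:G2} applies to $a\in\R^K$ by repeating entries. The next three lemmas are proved in Appendix \ref{app:aux}.

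\begin{lemma}\label{lem:cover}
$\Pb_\phi(G_\phi\in\G)\ge1-\alpha$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
For every $G$ with finite second moment:
\begin{enumerate}
\item[(a)] $Q_K(G)\le\int\bar\ell_a\,dG\le L_G(a)+v/M$;
\item[(b)] $L_G(a)-Q_K(G)\le4\big(\int\bar\ell_a\,dG-Q_K(G)\big)+32v/M$;
\item[(c)] $c\,(\ell_a+1/M)\min\{1,M\ell_a\}^K\le g_a\le C\ell_a$ pointwise.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
For all $G,G'\in\G$:
\begin{enumerate}
\item[(a)] $1+L_{G'}(a)\le C(1+L_G(a))$;
\item[(b)] $|\int f\,d(G-G')|\le Ce^Mn^{-1/2}\|f'\|_1$ if $f$ is smooth and bounded, with spectrum in $[-\sqrt M/2,\sqrt M/2]$;
\item[(c)] $|\int f\,d(G-G')|\le Ce^M\sqrt{(1+L_G(a))/n}$ if $f=\bar\ell_a$ or $f=g_a$.
\end{enumerate}
\end{lemma}

Coverage follows from Lemma \ref{lem:cover}. Suppose from now on that $G_\phi\in\G$ and $\tau\ge Q_K(\phi)$. By Lemma \ref{lem:compare}(a), every $G\in\G$ has $1+Q_K(G)\le C(1+\tau)$.

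When $K=1$, we have $L_{G*\Phi}(a)=L_G(a)+1$. For $G,G'\in\G$ and $a$ optimal for $G$, condition \eqref{eq:G2} and Lemma \ref{lem:compare}(a) then give
\[
Q_1(G')\le L_{G'}(a)\le Q_1(G)+C\sqrt{(1+\tau)/n}.
\]
This is the claim for $K=1$. Now let $K\ge2$ and put $\theta\equiv M_\tau(\tau+n^{-1/2})$.

\emph{A bound for all losses:} Take $M=\max\{1,M_\tau/4\}$. We first check that
\[
\delta\equiv\frac1M+e^M\sqrt{\frac{1+\tau}n}\le C\left(\frac1{M_\tau}+\sqrt{\frac\tau n}\right).
\]
Let $\lambda=\min\{\tau\sqrt n,n/\tau\}$, so that $e^M\le e(e+\lambda)^{1/4}$. If $\lambda\le1$, then $M_\tau$ and $e^M$ are bounded and the inequality is clear. If $\lambda>1$, then $(1+\tau)/n\le2/\lambda$. The second term of $\delta$ is then at most $C\lambda^{-1/4}\le C/M_\tau$.

Let $G,G'\in\G$, and let $a$ be optimal for $G$. Lemmas \ref{lem:smooth}(a) and \ref{lem:compare}(c) give
\[
Q_K(G')\le\int\bar\ell_a\,dG'\le\int\bar\ell_a\,dG+C\delta\le Q_K(G)+C\delta .
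\]
By symmetry $Q_K(G)\le Q_K(G')+C\delta$, and so $\int\bar\ell_a\,dG'-Q_K(G')\le C\delta$. Lemma \ref{lem:smooth}(b) now yields
\begin{equation}\label{eq:additive}
|Q_K(G')-Q_K(G)|+\big(L_{G'}(a)-Q_K(G')\big)\le C\left(\frac1{M_\tau}+\sqrt{\frac\tau n}\right).
\end{equation}
This proves the theorem when $\theta>1$.

\emph{A bound for small losses:} Suppose $\theta\le1$, and now take $M=M_\tau$. Since $e^M\le e+\tau\sqrt n$, we have
\begin{equation}\label{eq:noise}
e^Mn^{-1/2}\le e\,\theta/M .
\end{equation}
Let $G,G'\in\G$, and let $a$ satisfy $L_G(a)\le\theta/M$. Lemmas \ref{lem:smooth}(c) and \ref{lem:compare}(c) give $\int g_a\,dG'\le C\theta/M$. The lower bound in Lemma \ref{lem:smooth}(c) then implies
\begin{equation}\label{eq:far}
\int\ell_a\,\mathbf 1\{M\ell_a>1\}\,dG'\le C\theta/M
\qquad\text{and}\qquad
\int\min\{1,M\ell_a\}^K\,dG'\le C\theta .
\end{equation}
By Jensen's inequality, $\int\min\{1,M\ell_a\}\,dG'\le C\theta^{1/K}$. Moreover,
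\begin{equation}\label{eq:split}
\ell_a\le M^{-1}\min\{1,M\ell_a\}+\ell_a\mathbf 1\{M\ell_a>1\}.
\end{equation}
Hence $Q_K(G')\le L_{G'}(a)\le C\theta^{1/K}/M$. We may take $G=G_\phi$ and $a$ optimal for it, because $\tau\le\theta/M$. Thus $\overline Q_K\le C\,r_{1/K}(\tau)$, while $\underline Q_K\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{Preliminaries:} Let $\Pi_0$ and $\Pi_1$ be priors with $\Pi_i(H_i)\ge0.85$. Suppose that the two marginal distributions of the data are within $0.2$ in total variation. The two worst-case errors of any test then sum to at least $1-0.2-0.3$, so $H_0$ and $H_1$ are indistinguishable.

Our priors will draw $m$ effects independently from distributions $\pi_0$ or $\pi_1$, and fix the other effects at common values. Write $\chi^2$ for the divergence $\chi^2(\pi_1*\Phi\,\|\,\pi_0*\Phi)$. The total variation distance is at most $\frac12(e^{m\chi^2}-1)^{1/2}$, so it suffices that $m\chi^2\le0.1$.

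We also use \emph{padding}. Suppose $n-j$ effects lie in a given bounded set, and the other $j<K$ equal $\Gamma,2\Gamma,\dots,j\Gamma$. For large $\Gamma$, an optimal vector must devote one value to each distant cell alone. The oracle loss is then $(n-j)/n$ times the loss of $K-j$ optimal archetypes for the remaining cells.

The next two lemmas are proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:pair}
Let $J\ge4$ and $M\ge0$ be integers, and let $0<\epsilon\le h/(2J)$. Call $y_j=(j-\frac{J+1}2)\epsilon$, $1\le j\le J$, the inner nodes, and $\pm(i-\frac12)h$, $1\le i\le M$, the outer nodes. There are distributions $\pi_0,\pi_1$ on these nodes with the following properties, where the constants depend only on $J$.
\begin{enumerate}
\item[(a)] Their moments agree up to order $J+2M-2$.
\item[(b)] The inner atoms of $\pi_1$ are the $y_j$ with $J-j$ even, and those of $\pi_0$ are the others. Each has mass at least $c$. Up to a common normalizing factor, the mass of $y_j$ is $1/[(j-1)!\,(J-j)!\,b_j]$, where $\cos(\pi y_j/h)\le b_j\le1$.
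\item[(c)] The outer nodes contribute at most $C(\epsilon/h)^{J-1}h^l$ to $\int|t|^l\,d\pi_i$, for $l=0,1,2$.
\item[(d)] If $h=1/(e\sqrt{\max\{M,1\}})$, then $\chi^2\le C\epsilon^{2J-2}e^{-2M}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tune}
Let $J\in\{2K,2K+1\}$, $\beta=2/(J-1)$, and $A\ge1$. There are $\gamma_0\in(0,1]$ and $n_0$, depending on $(K,A)$, such that the following holds when $n\ge n_0$ and $\tau M_\tau\le\gamma_0$. The parameters of Lemma \ref{lem:pair} can be chosen so that
\[
\epsilon^2\asymp r_\beta(\tau),\qquad\epsilon^2\ge A\tau,\qquad n\chi^2\le0.1 .
\]
Moreover, if all $n$ effects are drawn independently from $\pi_i$, then:
\begin{enumerate}
\item[(a)] with probability at least $0.95$, each inner atom of $\pi_i$ receives at least $c_0n$ cells, where $c_0>0$ depends only on $K$;
\item[(b)] if $\pi_i$ has $K$ inner atoms, then $Q_K(\phi)\le\tau$ with probability at least $0.9$.
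\end{enumerate}
\end{lemma}

Say that a separation $\rho$ is \emph{hidden} if $\{Q_K\le\tau\}$ and $\{Q_K\ge\tau+\rho\}$ are indistinguishable. Any separation smaller than a hidden one is also hidden. We give three constructions.

\emph{Large losses:} Pad with $K-1$ cells. On the other $n-K+1\ge2$ cells, let $\phi=\lambda\zeta$, where $\sum_x\zeta(x)=0$ and $\sum_x\zeta(x)^2=n$. Then $Q_K(\phi)=\lambda^2$. The choices $\lambda=\sqrt\tau$ and $\lambda=\sqrt\tau+1/(2\sqrt n)$ give mean vectors at Euclidean distance $1/2$. The total variation distance is $2\Phi(1/4)-1<0.2$. Hence $\sqrt{\tau/n}+1/(4n)$ is hidden for all $\tau$ and all $n>K$.

Since $r_{1/K}(\tau)\le1+\sqrt{\tau/n}$, this proves the claim when $n<n_0$ or $\tau>n/T_0$, for any constants $n_0$ and $T_0$. Assume from now on that $n\ge n_0$ and $\tau\le n/T_0$. Both constants will be taken large.

\emph{Small losses:} Apply Lemma \ref{lem:tune} with $J=2K+1$ and $A=2/c_0$, and suppose that $\tau M_\tau\le\gamma_0$. Under $\pi_0$, we have $Q_K(\phi)\le\tau$ with probability at least $0.9$. The $K+1$ inner atoms of $\pi_1$ are spaced $2\epsilon$ apart, so any $K$ values leave one of them at distance at least $\epsilon$. Under $\pi_1$, with probability at least $0.95$,
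\[
Q_K(\phi)\ge c_0\epsilon^2\ge\tau+c_0\epsilon^2/2 .
\]
Thus $c\,r_{1/K}(\tau)$ is hidden.

\emph{Intermediate losses:} Suppose $\tau M_\tau>\gamma_0$. Since $\sqrt{\tau/n}$ is hidden, it remains to hide $c/M_\tau$. We place a small group of cells midway between two large ones.

Let $M=\lceil\log(e+n/\tau)\rceil\ge M_\tau$. For large $n_0$ we have $\tau\ge\gamma_0/\log(e+n)\ge n^{-1/4}$. Then $n/\tau\le(\tau\sqrt n)^5$, and so $M\le6M_\tau$.

Apply Lemma \ref{lem:pair} with $J=5$, $h=1/(e\sqrt M)$, and $\epsilon=\delta h$. Let $\xi$ denote a draw from $\pi_0$ or $\pi_1$. By parts (b) and (c), as $\delta\to0$ the first two absolute moments of $\xi/\epsilon$ converge, uniformly in $M$, to those of
\[
\tfrac12(\delta_{-1}+\delta_1)\ \text{ under }\pi_0,\qquad\tfrac34\delta_0+\tfrac18(\delta_{-2}+\delta_2)\ \text{ under }\pi_1 .
\]
Fix an absolute constant $\delta\le1/10$ such that $\E_0|\xi|\in[0.95\epsilon,1.05\epsilon]$, $\E_1|\xi|\le0.55\epsilon$, and $\E_i\xi^2\le2\epsilon^2$. Then $\epsilon^2\asymp1/M_\tau$ and $\epsilon^2\le\tau/\gamma_0$.

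For $m$ independent draws, put $\mu=m^{-1}\sum_i|\xi_i|$ and $\mu_2=m^{-1}\sum_i\xi_i^2$. Suppose $m$ exceeds a large absolute constant $m_0$. The inequalities of Chebyshev and Markov then show that, with probability at least $0.9$,
\begin{equation}\label{eq:mu}
0.9\epsilon\le\mu\le1.1\epsilon\ \text{ and }\ \mu_2\le40\epsilon^2\ \text{ under }\pi_0,\qquad\mu\le0.6\epsilon\ \text{ under }\pi_1 .
\end{equation}

Pad with $K-2$ cells, which leaves $n'=n-K+2\ge n/2$. Let $\gamma>0$ be a small constant that depends on $\gamma_0$. Take $T_0$ so large that $\gamma\epsilon^2n/\tau\ge m_0$; this is possible because $\epsilon^2\asymp1/\log(e+n/\tau)$. Choose an integer $m$ with the parity of $n'$, and then $\Delta\ge0.9\epsilon$, such that
\[
\frac{\gamma\epsilon^2}{\tau}\le\frac mn\le\frac{2\gamma\epsilon^2}\tau,\qquad
\frac mn\big[(\Delta-0.9\epsilon)^2+40\epsilon^2\big]=\tau .
\]
We have $m/n\le2\gamma/\gamma_0$ and $\tau n/(m\epsilon^2)\ge\gamma_0^2/(2\gamma)$. For small $\gamma$, therefore, $\Delta$ exists, $\Delta\ge1000\epsilon$, and $(m/n)\Delta^2\in[\tau/2,2\tau]$. It follows that $\sqrt{\gamma/2}\,\epsilon\le(m/n)\Delta\le2\sqrt\gamma\,\epsilon$. Put $w=m/n'$. For small $\gamma$ we also have $w\le1/4$ and $w\Delta\le0.01\epsilon$. By Lemma \ref{lem:pair}(d),
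\[
m\chi^2\le C\gamma(n/\tau)e^{-2M}\le0.1 .
\]

Give $m$ of the $n'$ cells the effects $\xi_1,\dots,\xi_m$, and split the rest equally between $-\Delta$ and $\Delta$. The two values $t\pm d$, with $d\ge0$, incur the loss $(|y-t|-d)^2$ at $y$. Minimizing over $d$ gives
\[
Q_K(\phi)=\frac{n'}{n}\min_tV(t),
\]
where $V(t)$ is the variance of $|\phi(x)-t|$ over the $n'$ cells.

Work on the events \eqref{eq:mu}, and decompose this variance within and between the random and the fixed cells. First, $V(0)\le w[\mu_2+(\Delta-\mu)^2]$. Next, for $|t|\le\Delta$, the fixed cells have mean $\Delta$ and variance $t^2$, while the random cells have mean at most $\mu+|t|$. Hence
\[
V(t)\ge(1-w)\big[t^2+w(\Delta-\mu-|t|)_+^2\big]\ge\frac{(1-w)w}{1+w}(\Delta-\mu)^2\ge w(1-2w)(\Delta-\mu)^2 .
\]
For $|t|>\Delta$ we have $V(t)\ge(1-w)\Delta^2$, so the last bound holds for all $t$.

Under $\pi_0$, the upper bound gives $Q_K(\phi)\le\tau$. Under $\pi_1$, the lower bound gives
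\begin{align*}
Q_K(\phi)-\tau&\ge\frac mn\Big[(1-2w)(\Delta-0.6\epsilon)^2-(\Delta-0.9\epsilon)^2-40\epsilon^2\Big]\\
&\ge\frac mn\big[0.6\Delta\epsilon-41\epsilon^2-2w\Delta^2\big]\ \ge\ \frac{m\Delta\epsilon}{2n}\ \ge\ \sqrt{\gamma/8}\;\epsilon^2 .
\end{align*}
Thus $c/M_\tau$ is hidden.

\emph{Conclusion:} The three constructions prove the first claim. Given a confidence interval, reject when its upper endpoint is at least $\tau+c\,r_{1/K}(\tau)$. This test errs with probability at most $\alpha$ under the alternative. Its worst-case rejection probability under the null is therefore at least $1/2-\alpha$. Under the null, the lower endpoint exceeds $\tau$ with probability at most $\alpha$, which gives the second claim. \qed

\subsection{Proofs of Corollaries \ref{cor:select} and \ref{cor:share}}\label{app:cor}

\emph{Corollary \ref{cor:select}:} Part (i) is immediate from Theorem \ref{thm:upper}. For part (ii), use the test $\mathbf 1\{\widehat K>K\}$ in Theorem \ref{thm:lower}. Under the alternative, $Q_k(\phi)>\rho$ for all $k\le K$. A valid rule therefore has $\Pb_\phi(\widehat K\le K)\le\alpha$ there, and the claim follows.

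\emph{Corollary \ref{cor:share}:} Apply Theorem \ref{thm:upper} with $\bar K=K$ and $\tau=Q_1(\phi)$. Note that $\sqrt{(1+\tau)/n}\le C\,r_{1/K}(\tau)$. With probability at least $1-\alpha$,
\[
\left|\frac{\overline Q_K}{\overline Q_1}-\frac{Q_K(\phi)}{Q_1(\phi)}\right|\le\frac{C\,r_{1/K}(\tau)}\tau\le C\left(\frac1{\tau M_\tau}+\frac1{\sqrt{\tau n}}\right).
\]
We have $M_\tau\ge c\log n$ for $1/\log n\le\tau\le\sqrt n$, and $\tau M_\tau\ge\sqrt n$ for larger $\tau$. If $q_n\log n\to\infty$, the bound tends to zero uniformly over $\tau\ge q_n$. Letting $\alpha$ tend to zero slowly enough gives uniform consistency.

For the converse, apply Lemma \ref{lem:tune} with $J=2K+1$ and $\tau=\gamma_0/\log(e+n)$. Under $\pi_0$, with probability at least $0.85$, we have $Q_K\le\tau$ and $Q_1\ge c_0\epsilon^2$. By Lemma \ref{lem:pair}(c), the second moment of $\pi_1$ is at most $C\epsilon^2$. Under $\pi_1$, Markov's inequality then gives $c_0\epsilon^2\le Q_K\le Q_1\le10C\epsilon^2$ with probability at least $0.85$. The share is at most $1/(c_0A)$ in the first case and at least $c_0/(10C)$ in the second. A large constant $A$ separates these two numbers. In both cases $Q_1\ge c_0\tau\ge c/\log n$, so no estimator is uniformly consistent. \qed

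\subsection{Proof of Theorem \ref{thm:values}}\label{app:values}

\emph{Upper Bound:} We keep the notation of Appendix \ref{app:upper}. If $\theta>1$, the claim is \eqref{eq:additive} with $G=\widetilde G$ and $G'=G_\phi$.

Suppose $\theta\le1$, and let $M=M_\tau$. Since $L_{\widetilde G}(\hat a)\le\tau+1/n\le\theta/M$, the bounds \eqref{eq:far} hold for $\hat a$ and $G'=G_\phi$. By \eqref{eq:split}, it suffices to show that
\begin{equation}\label{eq:near}
\int\min\{1,M\ell_{\hat a}\}\,dG_\phi\le C\theta^\beta .
\end{equation}

Let $a$ be optimal for $G_\phi$. Let $G^\circ=\sum_kp_k\delta_{a_k}$ be the result of moving each point of $G_\phi$ to a nearest entry of $a$, listing distinct atoms only. Define $\widetilde G^\circ$ from $\widetilde G$ and $\hat a$ in the same way. By optimality, each atom is the mean of the points moved to it.

Put $\psi(t)=\int_0^t\eta$. This function is odd and bounded, satisfies $\psi(t)\ge c\min\{1,t\}$ for $t\ge0$, and has spectrum in $[-1/(4\bar K),1/(4\bar K)]$. Let $f$ be a product of at most $2K-1$ factors of the form $\psi(\sqrt M(t-y))$. Its spectrum lies in $[-\sqrt M/2,\sqrt M/2]$, and it satisfies $\|f'\|_1\le C$ and $\|f''\|_\infty\le CM$.

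Expand $f$ around each atom. The linear terms integrate to zero, so
\[
\Big|\int f\,d(G_\phi-G^\circ)\Big|+\Big|\int f\,d(\widetilde G-\widetilde G^\circ)\Big|\le CM(\tau+1/n)\le C\theta .
\]
Lemma \ref{lem:compare}(b) and \eqref{eq:noise} now give
\begin{equation}\label{eq:atoms}
\Big|\int f\,d(G^\circ-\widetilde G^\circ)\Big|\le C\theta .
\end{equation}

Fix an atom $a_k$ of $G^\circ$ whose distance $d_k$ to the entries of $\hat a$ is positive. Let $S$ be the set of atoms of $G^\circ$ that can be reached from $a_k$ by steps between atoms shorter than $d_k/K$. The convex hull of $S$ lies in $(a_k-d_k,a_k+d_k)$. It contains no entry of $\hat a$ and no atom of $G^\circ$ outside $S$. Every atom outside $S$ is at distance at least $d_k/K$ from $a_k$.

Form $f$ with one factor for each entry of $\hat a$ and one for each atom of $G^\circ$ outside $S$. Then $f$ has constant sign on $S$, and it vanishes at all the other atoms of $G^\circ$ and $\widetilde G^\circ$. With $x_k=\min\{1,Md_k^2\}$, we have $|f(a_k)|\ge c\,x_k^{(2K-1)/2}=c\,x_k^{1/\beta}$. Hence \eqref{eq:atoms} gives $p_kx_k^{1/\beta}\le C\theta$, and
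\[
p_kx_k=p_k^{1-\beta}\big(p_kx_k^{1/\beta}\big)^\beta\le C\theta^\beta .
\]
This is trivially true if $d_k=0$. A point $t$ that is moved to $a_k$ satisfies $\min\{1,M\ell_{\hat a}(t)\}\le2M\ell_a(t)+2x_k$. Integrating, and using $M\tau\le\theta\le\theta^\beta$, proves \eqref{eq:near}.

\emph{Lower Bound:} Apply Lemma \ref{lem:tune} with $J=2K$ and $A=8/c_0$ at the loss $\tau'=\min\{\tau,\gamma_0/\log(e+n)\}$. If $\tau'<\tau\le\sqrt n$, then $r_\beta(\tau)\asymp1/\log n\asymp r_\beta(\tau')$ for large $n$. So $\epsilon^2\asymp r_\beta(\tau)$ in all cases.

Let $H_i$ be the set of $\phi$ such that $Q_K(\phi)\le\tau'$ and each of the $K$ inner atoms of $\pi_i$ receives at least $c_0n$ cells. These two sets are indistinguishable.

The open intervals of radius $\epsilon/2$ around the $2K$ inner nodes are disjoint. Let $T=1$ if $\tilde a$ has an entry in each of the $K$ intervals that belong to $\pi_1$, and let $T=0$ otherwise. If $T=1$, no entry lies in an interval that belongs to $\pi_0$. So whenever the test errs, at least $c_0n$ cells are at distance at least $\epsilon/2$ from all entries of $\tilde a$. In that case
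\[
L_\phi(\tilde a)-Q_K(\phi)\ge c_0\epsilon^2/4-\tau'\ge c_0\epsilon^2/8 .
\]
One of the two worst-case error probabilities is at least $1/4$. \qed

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

\emph{Upper Bound:} For $0\le j\le2K$, the statistic $\hat m_j=\sum_xp(x)\prod_{i\le j}Y_{x,i}$ is unbiased for $m_j=\int t^j\,dG_\phi$. Its variance is at most $1/n$, and $\hat m_0=1$. Define
\[
H\equiv\min_{a\in[-1,1]^K}\int\prod_{k=1}^K(t-a_k)^2\,dG_\phi(t).
\]
On $[-1,1]$ the integrand lies between $\ell_a^K$ and $4^{K-1}\ell_a$. Optimal values can be taken in $[-1,1]$, so Jensen's inequality gives $Q_K(\phi)^K\le H\le4^{K-1}Q_K(\phi)$.

Let $\widehat H$ be the same minimum after expanding the product and replacing each $m_j$ by $\hat m_j$. The coefficients are at most $4^K$ in absolute value. By Markov's inequality, $|\widehat H-H|\le\delta\equiv2K4^K/(\alpha\sqrt n)$ with probability at least $1-\alpha$. The statistic $U=(\widehat H+\delta)_+^{1/K}$ satisfies (i).

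\emph{Lower Bound:} Here the constants may depend on $I$. Let the outcomes take the values $\pm1$. Draw the effects independently from the distributions of Lemma \ref{lem:pair} with $J=2K+1$. The probability of a pattern $(y_1,\dots,y_I)$ in a cell is $\prod_i(1+y_i\phi(x))/2$. The marginal distribution of a cell's data thus depends only on the first $I$ moments of the prior. As in Appendix \ref{app:lower}, under $\pi_1$ we have $Q_K(\phi)\ge c\epsilon^2$ with probability at least $0.95$ when $n$ is large.

For (iii), take $M=0$, $h=1$, and $\epsilon=1/(2J)$. The first $2K-1\ge I$ moments agree, so the data have the same distribution under both priors. Under $\pi_0$, $Q_K(\phi)=0$.

For (ii) with $\tau\le n^{-1/2}$, take $M=0$, $h=1$, and $\epsilon^{2K}=c_1n^{-1/2}$, with $c_1$ small. Again $Q_K(\phi)=0$ under $\pi_0$. Each pattern has probability at least $4^{-I}$, and its probabilities under the two priors differ by at most $C\epsilon^{2K}$. The $\chi^2$ divergence for one cell is therefore at most $Cc_1^2/n\le0.1/n$.

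For (ii) with $\tau>n^{-1/2}$, take $M=I$, $h=1/(2I)$, and $\epsilon^{2K}=c_1\tau$. All nodes lie in $[-1/2,1/2]$ and the first $I$ moments agree, so the data have the same distribution under both priors. By Lemma \ref{lem:pair}(c), using the inner atoms of $\pi_0$ as archetype values gives an expected loss under $\pi_0$ of at most $Cc_1\tau\le\tau/10$. Markov's inequality completes the proof. \qed

\section{Additional Derivations}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:cover}}

Write $K=\bar K$ and $Q=Q_K(\phi)$. Define
\[
Z_1=\sup_t|\widehat G(t)-(G_\phi*\Phi)(t)|,\qquad
Z_2=\sup_{a\in\R^K}\frac{|L_{\widehat G}(a)-L_{G_\phi*\Phi}(a)|}{\sqrt{1+L_\phi(a)}} .
\]
By Markov's inequality, it suffices to prove that $\E[Z_1+Z_2]\le300K^2/\sqrt n$.

Let $\xi_x$ be independent random signs. For real arrays $(y_x)$ and $(b_x)$, put
\[
S(y,b)=\sup_t\Big|\sum_x\xi_xb_x\mathbf 1\{y_x\le t\}\Big| .
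\]
Doob's inequality gives $\E_\xi S(y,b)\le2\|b\|_2$. If $|\zeta|\le1$ and $\zeta$ has total variation at most $V$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_x\xi_xb_x\zeta(y_x)\Big|\le(1+V)\,S(y,b).
\end{equation}
By symmetrization, $\E Z_1\le2\E S(\hat\phi,p)\le4/\sqrt n$.

To treat $Z_2$, let $\ell_a'$ be the right derivative of $\ell_a$, and put $y_x=\phi(x)+\lambda u_x$. Then $\ell_a(\hat\phi(x))-\ell_a(\phi(x))=\int_0^1u_x\ell_a'(y_x)\,d\lambda$. Symmetrization gives
\begin{equation}\label{eq:symm}
\E Z_2\le2\int_0^1\E\sup_a\frac{|\sum_x\xi_xp(x)u_x\ell_a'(y_x)|}{\sqrt{1+L_\phi(a)}}\,d\lambda .
\end{equation}
Fix an oracle solution, with nonempty archetype sets $\mathcal A_j$, values $a_j^*$, and masses $p_j$. Let $d_j$ be the distance from $a_j^*$ to the entries of $a$. For $x\in\mathcal A_j$ we have $d_j\le|\phi(x)-a_j^*|+\sqrt{\ell_a(\phi(x))}$. Minkowski's inequality then gives
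\[
\sqrt{p_j}\,d_j\le\sqrt Q+\sqrt{L_\phi(a)}\le2\sqrt{L_\phi(a)} .
\]

Define $\zeta_j(y)=\ell_a'(y)/[2(|y-a_j^*|+d_j)]$, with $0/0=0$. Then $|\zeta_j|\le1$. After removing at most $K$ points from the line, $\zeta_j$ is a ratio of affine functions, and hence monotone, on each remaining interval. Its total variation is thus at most $2(K+1)+4K\le9K-1$. By \eqref{eq:abel},
\[
\Big|\sum_{x\in\mathcal A_j}\xi_xp(x)u_x\ell_a'(y_x)\Big|\le18K\big[S(y,b^{(1)})+d_j\,S(y,b^{(2)})\big].
\]
Here $b^{(1)}_x=p(x)u_x|y_x-a_j^*|$ and $b_x^{(2)}=p(x)u_x$ on $\mathcal A_j$, and both arrays vanish elsewhere. Neither depends on $a$. Since $p(x)\le1/n$ and $\E[u_x^2(y_x-a_j^*)^2]\le(\phi(x)-a_j^*)^2+3$,
\[
\E S(y,b^{(1)})\le2\sqrt{(Q+3)/n},\qquad\E S(y,b^{(2)})\le2\sqrt{p_j/n}.
\]
As $L_\phi(a)\ge Q$, each set $\mathcal A_j$ contributes at most $18K(4+4)/\sqrt n$ to the expectation in \eqref{eq:symm}. There are at most $K$ sets, so $\E Z_2\le288K^2/\sqrt n$. \qed

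\subsection{Proof of Lemma \ref{lem:smooth}}

\emph{Part (a).} Write $a+y$ for the vector $a$ with every entry shifted by $y$. Then $\int\bar\ell_a\,dG=\E L_G(a-W/\sqrt M)\ge Q_K(G)$. Also $\bar\ell_a(t)\le(t-a_k)^2+v/M$ for each $k$, which gives the upper bound.

\emph{Part (b).} Let $\Lambda(y)=L_G(a+y)-Q_K(G)\ge0$ and $b=\Lambda(0)$. We may assume $b\ge32v/M$. The function $\Lambda(y)-y^2$ is concave, because up to a constant it is an integral of minima of affine functions. It equals $b$ at zero and is at least $-b$ at $\pm\sqrt b$. Hence $\Lambda(y)\ge b/2$ for $|y|\le\sqrt b/4$.

By Chebyshev's inequality, $|W|/\sqrt M\le\sqrt b/4$ with probability at least $1/2$. Therefore $\int\bar\ell_a\,dG-Q_K(G)=\E\Lambda(-W/\sqrt M)\ge b/4$.

\emph{Part (c).} The density of $W$ is bounded. So with probability at least $1/2$, the point $t+W/\sqrt M$ is at distance at least $c/\sqrt M$ from all entries of $a$. Thus $\bar\ell_a\ge c/M$. The triangle inequality gives $\ell_a\le2\bar\ell_a+2v/M$. Together with $\bar\ell_a\le\ell_a+v/M$, this shows that $\bar\ell_a\asymp\ell_a+1/M$.

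The Fourier transform $\hat\eta$ is nonnegative, so $\eta(0)-\eta(y)=\frac1{2\pi}\int\hat\eta(\omega)(1-\cos\omega y)\,d\omega$ is positive for $y\ne0$. It is of order $y^2$ near zero and tends to $\eta(0)$ at infinity. Hence $1-\eta(y)/\eta(0)\asymp\min\{1,y^2\}$. The product in the definition of $g_a$ therefore lies between $c\min\{1,M\ell_a\}^K$ and $C\min\{1,M\ell_a\}$. Finally, $(\ell_a+1/M)\min\{1,M\ell_a\}\le2\ell_a$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

Let $F=G*\Phi$ and $F'=G'*\Phi$. Put $\lambda=\sqrt{1+L_G(a)}$ and $\lambda'=\sqrt{1+L_{G'}(a)}$.

\emph{Part (a).} We have $L_F(a)\le\lambda^2$ and $L_{G'}(a)\le2L_{F'}(a)+2$. By \eqref{eq:G2}, $L_{F'}(a)\le L_F(a)+z(\lambda+\lambda')$. Thus $\lambda'^2\le3+2\lambda^2+2z(\lambda+\lambda')$, which implies $\lambda'\le C\lambda$.

\emph{The deconvolution kernel.} Fix an even smooth function $\varrho$ that equals one on $[-3/4,3/4]$ and vanishes outside $[-1,1]$. Let $\kappa$ have Fourier transform $\varrho(\omega/\sqrt M)e^{\omega^2/2}$. This transform and its first two derivatives have $L^2$ norm at most $CM^{5/4}e^{M/2}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
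\[
\int(1+|y|)\,|\kappa(y)|\,dy\le C\|(1+y^2)\kappa\|_2\le Ce^M .
\]
Suppose $f$ is continuous, grows at most quadratically, and has spectrum in $[-\sqrt M/2,\sqrt M/2]$. Convolving $f*\kappa$ with the normal density returns $f$. Hence
\begin{equation}\label{eq:deconv}
\int f\,d(G-G')=\int(f*\kappa)\,d(F-F').
\end{equation}

\emph{Part (b).} After integration by parts, \eqref{eq:deconv} is at most $\|f'\|_1\|\kappa\|_1\sup|F-F'|$ in absolute value. By \eqref{eq:G1}, $\sup|F-F'|\le2z/\sqrt n$.

\emph{Part (c).} Let $\tilde\kappa$ be the convolution of $\kappa$ with the density of $W/\sqrt M$. Then $\int(1+|y|)|\tilde\kappa|\le Ce^M$, and $\bar\ell_a*\kappa=\int\ell_{a+y}\,\tilde\kappa(y)\,dy$. Since $\sqrt{1+L_G(a+y)}\le(1+|y|)\lambda$, condition \eqref{eq:G2} and part (a) give
\[
\Big|\int\bar\ell_a\,d(G-G')\Big|\le\int|L_F(a+y)-L_{F'}(a+y)|\,|\tilde\kappa(y)|\,dy\le Ce^M\lambda/\sqrt n .
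\]
Next let $f=\bar\ell_a-g_a$. With $y_k=\sqrt M(t-a_k)$, we have
\[
0\le f(t)\le\frac1M\sum_{k=1}^K(y_k^2+v)\frac{\eta(y_k)}{\eta(0)} .
\]
So $f$ is bounded and $\|f\|_1\le CM^{-3/2}$. Bernstein's inequality states that $\|f'\|_1\le\Omega\|f\|_1$ when the spectrum of $f$ lies in $[-\Omega,\Omega]$. Thus $\|f'\|_1\le C$, and part (b) gives the claim for $g_a$. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

Define
\[
P(t)=\prod_{i=1}^M\left(1-\frac{t^2}{(i-\frac12)^2h^2}\right),\qquad
R(t)=P(t)\prod_{j=1}^J(t-y_j),\qquad
\nu=\epsilon^{J-1}\sum_{y:\,R(y)=0}\frac{\delta_y}{R'(y)} .
\]
The polynomial $R$ has $J+2M$ simple roots. By Lagrange's interpolation formula, $\nu$ annihilates polynomials of degree at most $J+2M-2$. In particular, its positive and negative parts have equal mass. Let $\pi_1$ and $\pi_0$ be these parts, normalized. This gives (a).

The polynomial $P$ is a partial product in Euler's product for $\cos(\pi t/h)$. At every node, the omitted factors lie in $(0,1]$. Since $|y_j|\le h/4$, we obtain
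\[
\nu(\{y_j\})=\frac{(-1)^{J-j}}{(j-1)!\,(J-j)!\,P(y_j)},\qquad\frac1{\sqrt2}\le\cos(\pi y_j/h)\le P(y_j)\le1 .
\]
At an outer node $y$, the same comparison gives $|P'(y)|\ge\pi/h$. Also $|y-y_j|\ge|y|/2$. Therefore
\begin{equation}\label{eq:outer}
|\nu(\{y\})|\le C\epsilon^{J-1}h\,|y|^{-J}.
\end{equation}
Because $J\ge4$, the series $\sum_i(i-\frac12)^{l-J}$ converges for $l\le2$. Summing \eqref{eq:outer} shows that the normalizing constant lies between $c$ and $C$, and proves (b) and (c).

For (d), let $f_0$, $f_1$, and $f$ be the densities of $\pi_0*\Phi$, $\pi_1*\Phi$, and $\Phi$. Since $J\ge4$, $\pi_0$ has inner atoms in $[-1,1]$ on both sides of zero. Hence $f_0(t)=f(t)\int e^{ty-y^2/2}\,d\pi_0(y)\ge cf(t)$. Expanding $e^{ty-y^2/2}$ in Hermite polynomials gives
\[
\chi^2\le C\int\frac{(f_1-f_0)^2}f=C\sum_{j\ge J-1+2M}\frac1{j!}\left(\int y^j\,d(\pi_1-\pi_0)\right)^2 .
\]
All nodes lie in $[-D,D]$, where $D=\sqrt{\max\{M,1\}}/e$. Write $j=J-1+l$. By \eqref{eq:outer}, and because inner nodes are at most $J\epsilon$ in absolute value, each node contributes at most $C\epsilon^{J-1}D^l$ to the $j$-th moment. Thus
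\[
\chi^2\le C\epsilon^{2J-2}(M+1)^2\sum_{l\ge2M}\frac{D^{2l}}{l!}.
\]
For $M=0$ the sum is bounded. For $M\ge1$ and $l\ge2M$, we have $D^{2l}/l!\le(eD^2/l)^l\le(2e)^{-l}$. The sum is then at most $2\cdot4^{-M}e^{-2M}$, and $(M+1)^24^{-M}\le1$. \qed

\subsection{Proof of Lemma \ref{lem:tune}}

Take $h$ as in Lemma \ref{lem:pair}(d), and let $c_1>0$ be a small constant that depends only on $K$. Note that $\beta\le2/3$ and $\tau\le1$. In this range the first term of $r_\beta(\tau)$ is at least a constant times the second.

Suppose first that $\tau\le n^{-1/2}$. Take $M=0$ and $\epsilon^{J-1}=c_1n^{-1/2}$. Then $n\chi^2\le Cc_1^2\le0.1$, and $\epsilon^2=c_1^\beta n^{-\beta/2}\asymp r_\beta(\tau)$. Also $\epsilon^2/\tau\ge c_1^\beta n^{(1-\beta)/2}\ge A$ for large $n_0$. There are no outer nodes, so (b) holds with $Q_K(\phi)=0$.

Suppose next that $\tau>n^{-1/2}$, so that $M_\tau=\log(e+\tau\sqrt n)$. Take $M=\lceil M_\tau\rceil$ and $(\epsilon/h)^{J-1}=c_1\tau M$. Since $\tau M\le2$, a small $c_1$ ensures $\epsilon\le h/(2J)$. We have $\epsilon^{J-1}\le c_1\tau$ and $e^M\ge\tau\sqrt n$, so again $n\chi^2\le Cc_1^2\le0.1$. Moreover,
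\[
\epsilon^2=h^2(c_1\tau M)^\beta\asymp r_\beta(\tau),\qquad\epsilon^2/\tau\ge c(\tau M_\tau)^{\beta-1}\ge c\gamma_0^{\beta-1}\ge A
\]
for small $\gamma_0$. An outer node $y$ is within $2|y|$ of every inner node. By Lemma \ref{lem:pair}(c), using the inner atoms of $\pi_i$ as archetype values gives an expected loss of at most $Cc_1\tau Mh^2\le\tau/10$. Markov's inequality gives (b).

In both cases each inner atom has mass at least $2c_0$, for some $c_0>0$ that depends only on $K$. Chebyshev's inequality gives (a) for large $n_0$. \qed

\end{document}
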